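\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE\bf The Distance Formula for Kalman Filtering in Networked
Systems: A Short Proof and Its Exact Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear network that is driven by noise at one node and observed by
perfect sensors. The main theorem of Ye, Roy and Sundaram expresses the
steady-state error covariance of the Kalman filter through the distance from
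the input to the nearest sensor. We derive this formula from one orthogonal
projection, with no Riccati equation and no pseudo-inverse. The proof covers
every instance that has a steady state independent of the initial covariance.
Next, we show that the original hypotheses do not guarantee such a steady
state: read as a claim about every initial covariance, the theorem fails on
two nodes. We prove by elementary means that the missing condition is
precisely the absence of invariant zeros outside the closed unit disc.
Finally, we recover the optimal placement and attack strategies, and shorten
the proof that resilient sensor placement is NP-hard.
\end{abstract}

\section{Introduction}
Choosing a few sensors so that a Kalman filter has small error is a basic
design task for large systems (e.g., \cite{tzoumas}), and it is
computationally hard in general \cite{hard}. Ye, Roy and Sundaram \cite{yrs}
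identified a tractable case, in which noise enters a network at one node and
each sensor reads one state exactly. Their main result
\cite[Theorem~1]{yrs} gives the steady-state error covariances as partial
sums of the controllability Gramian, cut off according to the distance from
the input to the nearest sensor. We call this the {\it distance formula}.
The algorithms and the hardness result of \cite{yrs} all rest on it.

The proof in \cite{yrs} has two parts. One substitutes the formula into the
discrete algebraic Riccati equation (DARE) and verifies it by a block
pseudo-inverse calculation. The other quotes a theorem on convergence of the
filter and uniqueness for the DARE \cite[Lemma~1]{yrs}. In this paper we use
neither. If the nearest sensor is at distance $\zeta$, then the last $\zeta$
inputs have not yet reached any sensor, while every earlier input can be read
off from the measurements and the initial state. The formula is the
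covariance contributed by the $\zeta$ unseen inputs.

\subsection*{Contributions}
First, we turn this observation into a short proof of the distance formula
(Theorem~\ref{thm:formula}). It treats both covariances and all $\zeta\ge0$
together, and needs neither stabilizability nor detectability.

Second, we point out that the quoted convergence theorem is false for perfect
sensors. Consequently, \cite[Theorem~1]{yrs} cannot be proved for all initial
covariances under its stated hypotheses (Example~\ref{ex:counter}). We give
the necessary and sufficient condition, and prove convergence under it from
Bessel's inequality and the Cayley--Hamilton theorem
(Theorem~\ref{thm:exist}). Thus the original statement is established for
every system and placement for which it is true.

Third, we deduce the noise-free design results of \cite{yrs}, with a smaller
reduction for NP-hardness.

\subsection*{Related work}
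We know of no proof of the distance formula for networks beyond that of
\cite{yrs} and its preliminary version, but filtering with perfect
measurements is a classical subject. In \cite{shaked}, the stationary problem
is solved by spectral factorization, and zeros outside the unit circle are
replaced by their reciprocals. In \cite{gevers}, the directions in which the
Riccati recursion becomes constant in finite time are related to relative
order. In \cite[Theorem~2.1]{ferrante}, the recursion started at zero is shown
to converge to the smallest positive semi-definite solution of the DARE. The
roles of delay, zeros and the initial condition are therefore known. Here,
the contribution is a direct argument, together with the correction to
\cite{yrs}.

Two of our steps are standard devices. Splitting off the inputs that lie
within the delay is the method of minimum-variance prediction \cite{astrom}.
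Recovering an input from a delayed output is system inversion \cite{sain}.
For $\zeta=0$, our matrix $M$ and its link to the zeros appear in
\cite[Section~3.1]{sise}.

Convergence of the filter in the presence of unexcited modes on the unit
circle is studied through the Riccati equation in \cite{desouza}, and through
a uniformly bounded least-squares cost in \cite{rawlings}. We also start from
a uniform bound on a sum of squares. We then bound the last point of an orbit
by the mean square of the orbit, an inequality of the type due to Nevai,
Totik and Zhang (see \cite[Section~6]{nevai}). We prove the version we need.

\subsection*{Notation and terminology}
The $i$th standard basis vector is $\e_i$, and $\|\cdot\|$ is the Euclidean
norm or its induced matrix norm. We write $P\succeq Q$ (resp., $P\succ Q$)
when $P-Q$ is positive semi-definite (resp., definite). A matrix is stable if
all its eigenvalues have modulus less than one. Zero-mean random variables
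carry the inner product $\E[ab]$, identities between them hold almost surely,
and $\cov(z)\triangleq\E[zz^T]$. Empty sums are zero, and
$\min\emptyset=+\infty$.

\section{Problem Formulation}
The graph of $A\in\mathbb{R}^{n\times n}$ has nodes $x_1,\dots,x_n$, with an
edge from $x_j$ to $x_i$ when $A_{ij}\ne0$. Fix an input node $x_{i_0}$, put
$B=\e_{i_0}$, and let $l_j$ be the distance from $x_{i_0}$ to $x_j$. A sensor
placement is a vector $\mu\in\{0,1\}^n$. Its measurement matrix $C=C(\mu)$ has
rows $\e_j^T$ for $j\in\supp(\mu)$, and its distance is
$\zeta=\zeta(\mu)\triangleq\min_{j\in\supp(\mu)}l_j$. The system is
\begin{equation}\label{eq:sys}
x[k+1]=Ax[k]+Bw[k],\qquad y[k]=Cx[k].
\end{equation}
Here $w$ is zero-mean white noise of variance $\sigma_w^2$, and $x[0]$ is
independent of $w$ and has covariance $\Pi_0\succeq\mathbf0$. Means do not
affect error covariances, so we take $\E[x[0]]=\mathbf0$. The hypotheses of
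\cite{yrs} are the following.

\begin{assumption}\label{as:det}
$(A,B\sigma_w)$ is stabilizable, and $(A,C(\mu))$ is detectable for each
$\mu\ne\mathbf0$, i.e., $A-LC(\mu)$ is stable for some $L$.
\end{assumption}

\begin{assumption}\label{as:dist}
For each $j$, $l_j$ is finite and $(A^{l_j})_{ji_0}\ne0$.
\end{assumption}

\subsection{The Filtering Problem}
The Kalman filter computes linear least-squares estimates, which are
orthogonal projections \cite{anderson}. For a fixed time $k$ and a random
vector $z$, let $\tilde z$ be the {\it residual} left after projecting each
entry of $z$ onto the span of the entries of $y[0],\dots,y[k]$. The map
$z\mapsto\tilde z$ is linear. It annihilates these measurements and fixes
everything orthogonal to them. The {\it a posteriori} and {\it a priori}
error covariances are
\[
\Sigma_{k/k}=\cov(\tilde x[k]),\qquad
\Sigma_{k+1/k}=\cov(\tilde x[k+1]).
\]

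\begin{definition}\label{def:steady}
The filter {\it has a steady state} if, as $k\to\infty$, $\Sigma_{k+1/k}$ and
$\Sigma_{k/k}$ converge to limits $\Sigma(\mu)$ and $\Sigma^*(\mu)$ that are
the same for all $\Pi_0$.
\end{definition}

This is the notion of steady state in \cite[Lemma~1]{yrs}. With
\[
G_r\triangleq\sigma_w^2\sum_{m=0}^{r-1}A^mBB^T(A^T)^m,
\]
the distance formula reads
\begin{equation}\label{eq:formula}
\Sigma(\mu)=G_{\zeta+1},\qquad \Sigma^*(\mu)=G_\zeta .
\end{equation}

\begin{definition}\label{def:zero}
A number $\lambda\in\mathbb C$ is an (invariant) {\it zero} of the placement
$\mu$ if $Av+Bu=\lambda v$ and $Cv=\mathbf0$ for some $u\in\mathbb C$ and some
nonzero $v\in\mathbb C^n$.
\end{definition}

\subsection{The Placement and Attack Problems}
A sensor at $x_i$ costs $h_i$ to place and $f_i$ to remove, and the two
budgets are $H$ and $F$. All of these are nonnegative integers. An attack
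$\nu\in\{0,1\}^n$ removes the sensors in its support and leaves
$\mu\setminus\nu$. Given $\Pi_0$, let $J(\mu)$ be the limit of
$\trace(\Sigma_{k+1/k})$ (priori version) or of $\trace(\Sigma_{k/k})$
(posteriori version). By convention, $J(\mu)=+\infty$ if $(A,C(\mu))$ is not
detectable. We keep the acronyms of \cite{yrs}.

\begin{problem}
Subject to $h^T\mu\le H$ and $f^T\nu\le F$, the placement problem (GKFSP) is
$\min_\mu J(\mu)$; the attack problem (GKFSA) is
$\max_\nu J(\mu\setminus\nu)$ for a given $\mu$; and the resilient placement
problem (RGKFSP) is $\min_\mu\max_\nu J(\mu\setminus\nu)$.
\end{problem}

A placement within budget is {\it feasible} if no attack within budget
removes all of its sensors.

\section{Solving the Filtering Problem}
We begin with the distance formula.

\begin{theorem}\label{thm:formula}
Let Assumption~\ref{as:dist} hold and let $\mu\ne\mathbf0$. For all
$k\ge\zeta$,
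\[
\Sigma_{k+1/k}\succeq G_{\zeta+1},\qquad \Sigma_{k/k}\succeq G_\zeta,
\]
with equality when $\Pi_0=\mathbf0$. In particular, Eq.~\eqref{eq:formula}
holds whenever the filter has a steady state.
\end{theorem}

\begin{IEEEproof}
Put $N=k-\zeta$ and choose a sensor node $x_j$ with $l_j=\zeta$. Since
$(A^m)_{ii_0}=0$ for $m<l_i$, we have
\begin{equation}\label{eq:delay}
CA^mB=\mathbf0\ \ (m<\zeta),\qquad
\gamma\triangleq\e_j^TA^\zeta B\ne0,
\end{equation}
where $\gamma\neq0$ by Assumption~\ref{as:dist}.

{\it The late inputs are unseen.} The coefficient of $w[s]$ in $y[t]$ is
$CA^{t-1-s}B$ for $s<t$. By Eq.~\eqref{eq:delay}, the measurements
$y[0],\dots,y[k]$ therefore involve only $x[0]$ and $w[0],\dots,w[N-1]$, as
does $x[N]$. So for every $r\ge0$,
\[
\tilde x[N+r]=A^r\tilde x[N]+\sum_{m=0}^{r-1}A^mB\,w[N+r-1-m]
\]
is a sum of orthogonal terms, and
\begin{equation}\label{eq:split}
\cov(\tilde x[N+r])=G_r+\cov(A^r\tilde x[N]).
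\end{equation}
The left side is $\Sigma_{k/k}$ for $r=\zeta$ and $\Sigma_{k+1/k}$ for
$r=\zeta+1$. This gives both inequalities.

{\it The early inputs can be read off.} Again by Eq.~\eqref{eq:delay},
\[
x_j[t+\zeta+1]=\e_j^TA^{\zeta+1}x[t]+\gamma w[t].
\]
For $t<N$ the left side has been measured by time $k$, so its residual is
zero. With $g\triangleq\gamma^{-1}\e_j^TA^{\zeta+1}$ and $M\triangleq A-Bg$,
this gives
\begin{equation}\label{eq:inv}
\tilde w[t]=-g\tilde x[t],\quad \tilde x[t+1]=M\tilde x[t]\quad(0\le t<N).
\end{equation}
If $\Pi_0=\mathbf0$, then $\tilde x[N]=M^N\tilde x[0]=\mathbf0$, and the last
term of Eq.~\eqref{eq:split} vanishes.
\end{IEEEproof}

\begin{remark}
The DARE is the fixed-point equation of the recursion that generates
$\Sigma_{k+1/k}$ from $\Pi_0$. Taking $\Pi_0$ to be zero, and then to be any
fixed point, shows that $G_{\zeta+1}$ is its smallest positive semi-definite
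solution. So Theorem~\ref{thm:formula} also contains the outcome of the
Riccati calculation in \cite{yrs}.
\end{remark}

According to \cite[Lemma~1]{yrs}, Assumption~\ref{as:det} guarantees a steady
state. This is a standard fact when the measurement noise covariance is
positive definite, but it does not extend to perfect sensors.

\begin{example}\label{ex:counter}
Let $A=\left[\begin{smallmatrix}0&1\\1&2\end{smallmatrix}\right]$, $B=\e_1$
and $\sigma_w^2=1$. The system is controllable and is observable from either
node, and Assumptions~\ref{as:det}--\ref{as:dist} hold. Place one sensor at
$x_1$. Then $\zeta=0$, and Eq.~\eqref{eq:formula} predicts
$\Sigma^*(\mu)=\mathbf0$. However, $\Pi_0=3I_2$ gives
\[
\Sigma_{k/k}=\begin{bmatrix}0&0\\0&3\end{bmatrix},\qquad
\Sigma_{k+1/k}=\begin{bmatrix}4&6\\6&12\end{bmatrix}
\]
for all $k\ge0$. Indeed, the second matrix is $A\Sigma_{k/k}A^T+BB^T$, and
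measuring the first state leaves variance $12-6^2/4=3$ in the second.
\end{example}

\subsection{Existence of the Steady State}
If $\sigma_w=0$, then Assumption~\ref{as:det} makes $A$ stable, all
covariances tend to zero, and Eq.~\eqref{eq:formula} holds. The next result
settles the remaining case.

\begin{theorem}\label{thm:exist}
Let Assumptions~\ref{as:det}--\ref{as:dist} hold, with $\sigma_w>0$ and
$\mu\ne\mathbf0$.
\begin{itemize}
\item[(a)] If every zero of $\mu$ has modulus at most one, then for every
$\Pi_0$,
\[
\Sigma_{k+1/k}=G_{\zeta+1}+O(1/k),\quad \Sigma_{k/k}=G_\zeta+O(1/k).
\]
\item[(b)] Otherwise, $\Sigma_{k+1/k}\not\to G_{\zeta+1}$ and
$\Sigma_{k/k}\not\to G_\zeta$ for every $\Pi_0\succ\mathbf0$, and the filter
has no steady state.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (b) only shows that the condition is sharp, and is proved in the
appendix. For (a), let $N\ge n$. By Eq.~\eqref{eq:split}, it suffices to show
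that $\E\|\tilde x[N]\|^2=O(1/N)$.

{\it The total error is bounded.} By Eq.~\eqref{eq:inv}, the residuals
$\tilde w[0],\dots,\tilde w[N-1]$ lie in the span of the entries of
$\tilde x[0]$. Let $\xi_1,\dots,\xi_d$ be an orthonormal basis of that span,
so $d\le n$. Each $\xi_i$ is orthogonal to the measurements, and hence
$\E[\tilde w[t]\xi_i]=\E[w[t]\xi_i]$. Bessel's inequality for the orthonormal
family $w[t]/\sigma_w$ yields
\[
\sum_{t<N}\E[\tilde w[t]^2]
=\sum_{i=1}^d\sum_{t<N}\big(\E[w[t]\xi_i]\big)^2\le n\sigma_w^2 .
\]
Choose $L$ with $A-LC$ stable. Since $C\tilde x[t]=\mathbf0$ for $t\le k$,
\[
\tilde x[t+1]=(A-LC)\tilde x[t]+B\tilde w[t]\qquad(t<N).
\]
Thus $\tilde x[0],\dots,\tilde x[N]$ is obtained by convolving the powers of
$A-LC$ with the sequence $\tilde x[0],B\tilde w[0],\dots,B\tilde w[N-1]$. By
the triangle inequality, this convolution has $\ell_2$ gain at most
$a\triangleq\sum_{m\ge0}\|(A-LC)^m\|<\infty$. Therefore
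\begin{equation}\label{eq:energy}
\sum_{t=0}^N\E\|\tilde x[t]\|^2\le
c\triangleq a^2\big(\trace(\Pi_0)+n\sigma_w^2\big),
\end{equation}
where $c$ does not depend on $k$.

{\it The last error is a small share of the total.} The subspace
$\mathcal V\triangleq\bigcap_{t=0}^{n-1}\ker(CM^t)$ is $M$-invariant by the
Cayley--Hamilton theorem. It contains $\tilde x[0]$, because
$CM^t\tilde x[0]=C\tilde x[t]=\mathbf0$ for $t<n$. Every eigenvalue of
$M|_{\mathcal V}$ is a zero of $\mu$ (take an eigenvector $v$ and $u=-gv$), so
it has modulus at most one. Hence, for each integer $1\le s\le N/n$, the
characteristic polynomial $z^q+\sum_{i=1}^q\alpha_iz^{q-i}$ of
$(M|_{\mathcal V})^s$ has $q\le n$ and $|\alpha_i|\le\binom qi$. Applying the
Cayley--Hamilton theorem to this power gives
$\tilde x[N]=-\sum_{i=1}^q\alpha_i\tilde x[N-is]$, and so
\[
\|\tilde x[N]\|^2\le4^n\sum_{i=1}^n\|\tilde x[N-is]\|^2 .
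\]
Take expectations and sum over $s$. For each $i$ the times $N-is$ are
distinct, so Eq.~\eqref{eq:energy} gives
$\lfloor N/n\rfloor\,\E\|\tilde x[N]\|^2\le4^nnc$.
\end{IEEEproof}

\begin{remark}\label{rem:far}
In Example~\ref{ex:counter}, the sensor at $x_1$ has the zero $\lambda=2$,
with $v=\e_2$ and $u=-1$. A sensor at $x_2$ has no zeros, so its limiting
{\it a priori} and {\it a posteriori} traces are $2$ and $1$, against $16$ and
$3$ at $x_1$. For $\Pi_0=3I_2$, the farther sensor is thus strictly better.
Case (b) also occurs for irreducible row-stochastic matrices. For instance,
\[
A=\begin{bmatrix}0&0&1\\1&0&0\\ 1/3&2/3&0\end{bmatrix},\quad
B=\e_1,\quad C=\e_3^T
\]
has the zero $\lambda=-2$, with $v=[-2\ \ 1\ \ 0]^T$ and $u=4$.
\end{remark}

\section{Solving the GKFSP, GKFSA and RGKFSP Problems}
Remark~\ref{rem:far} shows that the strategies of \cite{yrs} need a further
hypothesis. The following one suffices.

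\begin{assumption}\label{as:zero}
Either $\Pi_0=\mathbf0$, or no placement of a single sensor has a zero of
modulus greater than one.
\end{assumption}

\subsection{Optimal Strategies}
Let $\phi_m(\mu)\triangleq\sum_{j:\,l_j\le m}f_j\mu_j$ be the cost of removing
all sensors within distance $m$, and let
$m(\mu)\triangleq\min\{m:\phi_m(\mu)>F\}$. The strategies below, and the way
they follow from the formula, are those of \cite[Theorems~2, 3 and~5]{yrs}.

\begin{corollary}
Let Assumptions~\ref{as:det}--\ref{as:zero} hold. For GKFSP, one sensor at a
nearest affordable node (if there is one) is optimal. For GKFSA, it is optimal
to remove all sensors at distance less than $m(\mu)$. For RGKFSP, take the
least $m$ for which the knapsack problem
\begin{equation}\label{eq:knap}
\max\{\phi_m(\mu):\mu\in\{0,1\}^n,\ h^T\mu\le H\}
\end{equation}
has value greater than $F$; then any maximizer is optimal. If there is no
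such $m$, no placement is feasible.
\end{corollary}

\begin{IEEEproof}
A zero of a placement is a zero of each of its sensors. By the previous
section, $J(\mu)$ is therefore $\trace(G_{\zeta+1})$ (resp.,
$\trace(G_\zeta)$) for all $\mu\ne\mathbf0$. Also, $J(\mathbf0)$ is
$\lim_r\trace(G_r)$ if $A$ is stable and $+\infty$ otherwise. So $J$ is a
nondecreasing function of $\zeta$, which proves the first claim. The adversary
can force $\zeta(\mu\setminus\nu)>m$ exactly when $\phi_m(\mu)\le F$, which
proves the second. It is then optimal for the designer to minimize $m(\mu)$,
and $m(\mu)\le m$ is achievable exactly when the value of \eqref{eq:knap}
exceeds $F$.
\end{IEEEproof}

There are at most $n$ problems \eqref{eq:knap}, and dynamic programming solves
each in pseudo-polynomial time \cite{garey}.

\subsection{Complexity of RGKFSP}
The hardness result \cite[Theorem~4]{yrs} needs no correction. As in
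\cite{yrs}, we reduce from subset sum: given positive integers
$\kappa_1,\dots,\kappa_p$ and $K$, it is NP-complete to decide whether some of
the $\kappa_i$ add up to $K$ \cite{garey}. One extra node replaces the binary
padding used in \cite{yrs}.

\begin{theorem}
Both versions of RGKFSP are NP-hard, even on instances that have $h=f$ and
admit a feasible placement.
\end{theorem}

\begin{IEEEproof}
Let $n=p+1$, and let $A$ be the cyclic shift, with $A\e_i=\e_{i+1}$ for $i<n$
and $A\e_n=\e_1$. Set $B=\e_1$, $\sigma_w^2=1$,
$h=f=[\kappa_1\ \cdots\ \kappa_p\ K]^T$, $H=K$ and $F=K-1$. The system is
controllable and is observable from every node, and Assumption~\ref{as:dist}
holds with $l_j=j-1$. In Definition~\ref{def:zero} we have
$v_i=\lambda v_{i+1}$ for $i<n$, so for $\lambda\ne0$ one vanishing entry
forces $v=\mathbf0$. Theorem~\ref{thm:exist}(a) thus gives $J(\mu)=\zeta+1$
(resp., $\zeta$) for all $\mu\ne\mathbf0$ and all $\Pi_0$, while
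$J(\mathbf0)=+\infty$.

A placement is feasible exactly when it costs $K$. One such placement is the
single sensor at $x_n$, at distance $p$. All others are solutions of the
subset sum instance, and after any attack within budget they keep a sensor at
distance less than $p$. Hence an optimal placement avoids $x_n$ if and only if
the subset sum instance has a solution.
\end{IEEEproof}

\section{Conclusion}
We obtained the distance formula by separating the inputs that have not
reached a sensor from those that the nearest sensor reveals. The same two
identities showed that the formula holds for all initial covariances exactly
when no zero lies outside the closed unit disc, a condition missing from
\cite{yrs}. The noise-free design results follow under this condition, or when
the initial state is known. We did not revisit the bounds of \cite{yrs} for
noisy sensors. It would be of interest to find optimal placements when the
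initial state is uncertain and there are zeros outside the disc.

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:exist}(b):}
Take $\lambda,u,v$ as in Definition~\ref{def:zero} with $|\lambda|>1$. For
$N=k-\zeta\ge1$, define the complex random variable
\[
\xi\triangleq v^T\Pi_0^{-1}x[0]
+\frac{u}{\sigma_w^2}\sum_{t=0}^{k-1}\lambda^tw[t].
\]
Summing a geometric series gives $\E|\xi|^2\le c'|\lambda|^{2N}$, with $c'$
independent of $k$. Moreover, $\E[\xi x[0]]=v$ and $\E[\xi w[t]]=\lambda^tu$
for $t<k$. Induction on Eq.~\eqref{eq:sys} then gives
$\E[\xi x[t]]=\lambda^tv$ for $t\le k$. Since $Cv=\mathbf0$, the variable
$\xi$ is orthogonal to $y[0],\dots,y[k]$, and so
\begin{equation}\label{eq:corr}
\E[\xi\tilde x[t]]=\lambda^tv\qquad(0\le t\le k).
\end{equation}

Combining Eq.~\eqref{eq:corr} with $\tilde x[1]=M\tilde x[0]$ shows that
$Mv=\lambda v$. If $A^{\zeta+1}v$ were zero, we would have $gv=0$, hence
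$Av=\lambda v$ and $A^{\zeta+1}v=\lambda^{\zeta+1}v\ne\mathbf0$, a
contradiction. Thus $A^rv\ne\mathbf0$ for $r\in\{\zeta,\zeta+1\}$. By
Eq.~\eqref{eq:corr} and the Cauchy--Schwarz inequality,
\[
\E\|A^r\tilde x[N]\|^2\ge\frac{|\lambda|^{2N}\|A^rv\|^2}{\E|\xi|^2}
\ge\frac{\|A^rv\|^2}{c'}>0 .
\]
So the last term of Eq.~\eqref{eq:split} stays away from zero for both values
of $r$. By Theorem~\ref{thm:formula}, the filter has no steady state.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{tzoumas}
V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Sensor placement for optimal
Kalman filtering: Fundamental limits, submodularity, and algorithms,''
arXiv:1509.08146, 2015.

\bibitem{hard}
L.~Ye, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of
optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.

\bibitem{yrs}
L.~Ye, S.~Roy, and S.~Sundaram, ``Resilient sensor placement for Kalman
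filtering in networked systems: Complexity and algorithms,''
arXiv:2006.14036, 2020.

\bibitem{shaked}
U.~Shaked, ``Explicit solution to the singular discrete-time stationary linear
filtering problem,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.

\bibitem{gevers}
M.~Gevers and T.~Kailath, ``Constant, predictable and degenerate directions of
the discrete-time Riccati equation,'' \emph{Automatica}, vol.~9,
pp.~699--711, 1973.

\bibitem{ferrante}
A.~Ferrante and L.~Ntogramatzidis, ``The generalised discrete algebraic
Riccati equation in LQ optimal control,'' arXiv:1201.3704, 2012.

\bibitem{astrom}
K.~J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}.
Academic Press, 1970.

\bibitem{sain}
M.~K. Sain and J.~L. Massey, ``Invertibility of linear time-invariant
dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~14, 1969.

\bibitem{sise}
M.~A. Abooshahab, M.~M.~J. Alyaseen, R.~R. Bitmead, and M.~Hovd,
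``Simultaneous input \& state estimation, singular filtering and stability,''
arXiv:2008.09217, 2020.

\bibitem{desouza}
C.~E. de~Souza, M.~R. Gevers, and G.~C. Goodwin, ``Riccati equations in
optimal filtering of nonstabilizable systems having singular state transition
matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.

\bibitem{rawlings}
J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, ``On asymptotic stability of the
time-varying Kalman filter for unstabilizable linear systems: An optimization
perspective,'' arXiv:2609.18925, 2026.

\bibitem{nevai}
J.~Breuer, Y.~Last, and B.~Simon, ``The Nevai condition,'' arXiv:0809.2255,
2008.

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall,
1979.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to
the Theory of NP-Completeness}. Freeman, 1979.

\end{thebibliography}
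\end{document}
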